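# GLOBAL BICONJUGACY OF LOCALLY CONVEX FUNCTIONS ON CONSTRAINT SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function that is locally convex on a constraint manifold, in the sense of Bertsekas, is recovered near each point by conjugating twice. We determine the manifolds on which every coercive function that is locally convex at all points is recovered globally. The criterion is that certain sections by polytopes be connected, and it also settles the corresponding question for continuous functions on any closed subset of $R^n$. It forces the set to be locally polyhedral in the relative interior of each face of its convex hull. For real analytic equality constraints it holds exactly when each nonempty such piece is a finite, tree-like union of affine subspaces.

## INTRODUCTION

A function whose Hessian is positive definite throughout $R^n$ is convex and equals its biconjugate. Bertsekas (1978) carried the Hessian condition over to a manifold

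$$M=\{x\mid h(x)=0\},$$

where $h:R^n\to R^m$ is $C^2$ and its components have linearly independent gradients on $M$. He calls a $C^2$ function $f$ *$h$-locally convex* at $\bar x\in M$ if, for some $\lambda$, the Hessian of $f+\lambda'h$ at $\bar x$ is positive definite on the tangent space. He defines a local conjugate of such a function and proves that a second conjugation returns $f$ on $M$ near $\bar x$. In his first example, an affine function on a sphere, it returns $f$ on the whole manifold. We ask which constraints behave in this way for every objective.

To be precise, let $f$ be $h$-locally convex at every point of $M$. Let it also be *coercive*, meaning that $f(x)/|x|\to\infty$ as $|x|\to\infty$ in $M$. Put

$$\Phi(y)=\sup_{x\in M}\{y'x-f(x)\}.$$

By Sard's theorem, for almost every $y$ this is the largest value that a local conjugate takes at $y$. For which $M$ does every such $f$ satisfy

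$$f(x)=\sup_y\{x'y-\Phi(y)\}\qquad\forall x\in M\,?\tag{1}$$

Two cases are evident. The manifold may be an affine subspace, or each of its points may be an extreme point of its convex hull. Section 2 gives a necessary and sufficient condition, which applies to all closed sets. When it fails, (1) fails for a polynomial. Section 3 shows that the condition, although it speaks only of connectedness, forces a piecewise linear structure inside each face of the convex hull. Section 4 gives the complete list for real analytic $h$: every face whose relative interior meets $M$ must meet $M$ in finitely many affine subspaces, joined in the manner of a tree. In particular, for compact analytic $M$, only the second evident case occurs.

Convexity on nonconvex domains was studied by Busemann, Ewald and Shephard (1963) and by Peters and Wakker (1986). The work closest to ours is that of Yan (2014) and Kristensen (2000). Yan proved that local and global convexity agree for continuous functions on a convex set from which a closed set of codimension at least two has been removed. He also gave examples on both sides, including an obstruction that comes from gaps along a line. Pokorný and Rmoutil (2014) treat a related removability problem. Kristensen showed that polyconvexity is not a local property. In our terms, local convexity does not imply convexity on one particular manifold, the graph of the minors of a matrix. That result is a special case of Proposition 4 below. We know of no earlier characterization of the closed sets, or of the analytic sets, on which convexity is a local property.

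We write $S(x;r)$ for the open Euclidean ball, and a prime for transposition. The symbols conv, aff, cl, ri and rbd denote convex hull, affine hull, closure, relative interior and relative boundary. A *flat* is a nonempty affine subspace. Standard facts on convex sets and their faces are taken from Rockafellar (1970).

## 2. A CONNECTEDNESS CRITERION

**Definition 1:** A function $f:X\to R$ is *convex on $X$* if

$$f(x)\le\sum_i t_if(p_i)\tag{2}$$

for every convex combination $x=\sum_i t_ip_i$ with $x$ and all $p_i$ in $X$. It is *convex near each point* if every $x\in X$ has an $r>0$ such that $f$ is convex on $X\cap S(x;r)$.

It is enough to test (2) on affinely independent points $p_i$. Indeed, the weights that represent $x$ form a polytope, and the right side is minimized at a vertex of it.

**Definition 2:** A closed set $X\subset R^n$ satisfies *condition (C)* if $X\cap\operatorname{conv}Q$ is connected for every finite $Q\subset X$ such that $\operatorname{ri}\operatorname{conv}Q$ meets $X$.

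Three consequences of (C) will be used repeatedly.

(a) The intersection of $X$ with any closed convex set satisfies (C).

(b) If three distinct points of $X$ are collinear, the segment they span lies in $X$.

(c) If $X$ contains a point $x\in\operatorname{ri}\operatorname{conv}X$, then $X$ is connected.

For (c), note that any $p\in X$ belongs to a finite $Q\subset X$ with $x\in\operatorname{ri}\operatorname{conv}Q$.

**Example 1:** A closed convex set satisfies (C). So does its boundary, since a polytope in the set whose relative interior meets the boundary lies in the boundary. The curves $x_2=x_1^3/3$ and $x_2=\cos x_1$, from the second and third examples of Bertsekas (1978), violate (b).

**Example 2:** Let $Z\subset R^2$ consist of three unit segments leaving the origin at angles of $120^\circ$ (compare Yan, 2014, Example 2.3). A line meets $Z$ in a segment or in at most two points. A polygon with vertices on only two arms has interior disjoint from $Z$. Any other polygon with vertices in $Z$ contains the origin and meets $Z$ in a star-shaped set. Hence $Z$ satisfies (C).

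**Example 3:** Let $Z\subset R^d$ be closed, and let $g\ge0$ be a $C^\infty$ function with zero set $Z$. Let $M$ be the graph consisting of the points

$$x(u)=\big(u,\ g(u),\ g(u)u,\ g(u)|u|^2\big),\qquad u\in R^d.$$

Suppose $x(u)=\sum t_ix(u_i)$ with positive weights and not all $u_i$ equal to $u$. Since $g(w)|w-u|^2$ is a linear function of $x(w)$, we get $g(u_i)=0$ whenever $u_i\ne u$. Comparing the coordinates $g$ then gives $g(u)=0$. Thus all nontrivial convex relations in $M$ take place in $Z\times\{0\}$, and $M$ satisfies (C) if and only if $Z$ does. The problem for smooth manifolds therefore contains the problem for all closed sets.

**Proposition 1:** For a nonempty closed set $X\subset R^n$ the following are equivalent.

1) Every continuous function on $X$ that is convex near each point is convex on $X$.

2) Every coercive polynomial whose Hessian is positive definite at each point of $X$ is convex on $X$.

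3) $X$ satisfies (C).

**Proof:** Clearly 1) implies 2).

*2) implies 3).* Suppose (C) fails for $P=\operatorname{conv}Q$, and let $x\in X\cap\operatorname{ri}P$. Write $X\cap P$ as a disjoint union of nonempty compact sets $Z_0,Z_1$ with $x\in Z_1$. Add a point of $Z_0$ to $Q$, and write $x=\sum t_ip_i$ with a positive weight on every point of $Q$. Choose a smooth $\chi:R^n\to[0,1]$ of compact support, equal to $0$ near $Z_0$ and to $1$ near $Z_1$. Then

$$\chi(x)>\sum t_i\chi(p_i).\tag{3}$$

The compact set $K=X\cap\operatorname{supp}\nabla^2\chi$ is disjoint from $P$. Hence there are finitely many closed balls containing $P$, with centers $c_j$ and radii $r_j$, whose intersection misses $K$. Following a device of Yan (2014, Theorem 4.3), put

$$\rho(z)=\sum_j\max\{0,|z-c_j|^2-r_j^2\}^3 .$$

This function is $C^2$ and convex, vanishes on $P$, and has positive definite Hessian on $K$. For large $a$ and small $\varepsilon>0$, the function $\chi+a\rho+\varepsilon|z|^2$ has Hessian at least $2\varepsilon I$ on $X$ and still satisfies (3).

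Choose $\sigma$ with $P\subset S(0;\sigma)$. Approximate this function in the $C^2$ norm on $\{|z|\le3\sigma\}$ by a polynomial $u$, so closely that (3) persists and $\nabla^2u$ is positive definite on $X\cap\{|z|\le3\sigma\}$. The convex polynomials $(|z|/2\sigma)^{2k}$ tend to zero on $P$. For large $k$ their Hessians dominate $\nabla^2u$ on $\{|z|\ge3\sigma\}$. Thus $u+(|z|/2\sigma)^{2k}$ contradicts 2) for large $k$.

*3) implies 1).* Suppose $f$ is continuous and convex near each point, but violates (2) for the vertices of a simplex $\Delta$. Let $\ell$ be an affine function agreeing with $f$ at these vertices. For small $\varepsilon>0$, the function $g=f-\ell+\varepsilon|\cdot|^2$ attains its maximum over $X\cap\Delta$ at a point $x$ that is not a vertex. Choose $r>0$ so that $S(x;2r)$ contains no vertex and $f$ is convex on $X\cap S(x;2r)$.

The compact set $K=(X\cap\Delta)\setminus S(x;r)$ has $x$ in its convex hull. As in the construction of Delaunay triangulations, choose a representation

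$$x=\sum t_ip_i,\qquad p_i\in K,\quad t_i>0,\quad\sum t_i=1,$$

that minimizes $\sum t_i|p_i-x|^2$. A minimum exists because the convex hull of the graph of $|p-x|^2$ over $K$ is compact. Let $P=\operatorname{conv}\{p_i\}$.

No point $q=\sum s_ip_i$ of $P$ other than the $p_i$ belongs to $K$. Otherwise we could put a small weight $\tau$ on $q$ and replace each $t_i$ by $t_i-\tau s_i$, which would lower the sum. Hence $X\cap P\subset S(x;r)\cup\{p_i\}$. By (C) the set $X\cap P$ is connected, so $|p_i-x|=r$ for all $i$. Convexity of $f$ on $X\cap S(x;2r)$ now gives $g(x)<\sum t_ig(p_i)\le g(x)$, a contradiction. Q.E.D.

**Proposition 2:** Let $M$ be as in the Introduction. Then (1) holds for every coercive $f$ that is $h$-locally convex at all points of $M$ if and only if $M$ satisfies (C). If (C) fails, then (1) fails for a coercive polynomial whose Hessian is positive definite at every point of $M$.

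**Proof:** The convex hull of a proper, lower semicontinuous, coercive function is proper and lower semicontinuous (Rockafellar and Wets, 1998, Corollary 3.47). Apply this to $f$, extended by $+\infty$ off $M$. It follows that (1) holds exactly when $f$ is convex on $M$.

If $f$ is $h$-locally convex at $\bar x$, then $f+\lambda'h+c|h|^2$ has positive definite Hessian at $\bar x$ for large $c$, and it equals $f$ on $M$. So the functions in question are convex near each point. Conversely, a function with positive definite Hessian on $M$ is $h$-locally convex there with $\lambda=0$. Now apply Proposition 1. Q.E.D.

## 3. POLYHEDRAL STRUCTURE

For $x\in X$, let $F(x)$ be the smallest face of $\operatorname{conv}X$ containing $x$. The set

$$Y=X\cap F(x)=X\cap\operatorname{aff}F(x)$$

is closed, its convex hull is $F(x)$, and $x\in\operatorname{ri}F(x)$. If $X$ satisfies (C), so does $Y$, and the next proposition applies to it. By a *cell* of a set we mean a maximal convex subset. Every convex subset lies in a cell.

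**Proposition 3:** Let $Y$ be closed and satisfy (C), and let $U=\operatorname{ri}\operatorname{conv}Y$. Every $x\in Y\cap U$ is the center of a ball $B$ with the following properties.

1) Only finitely many cells of $Y$ meet $B$, and they all contain $x$.

2) In $B$, the set $Y$ coincides with a finite union of polyhedral cones with vertex $x$.

**Proof:** We work in $\operatorname{aff}Y$, so that $U$ is open.

*Step 1. If $x\in Y\cap U$ and an affine function $\ell$ satisfies $\ell(x)=0$ and $\ell\le0$ on $Y$ near $x$, then $\ell=0$ on $Y$ near $x$.*

Take $x=0$, and let $\ell\le0$ on $Y\cap S(0;2r)$. Suppose $q_k\in Y$, $q_k\to0$ and $\ell(q_k)<0$. For $p\in Y$ define

$$f_k(p)=\begin{cases}\max\{1+\ell(p)/|\ell(q_k)|,\ |p|/r\}&\text{if }|p|<2r,\\ |p|/r&\text{if }|p|>r.\end{cases}$$

The two formulas agree where both apply. By Proposition 1, $f_k$ is convex on $Y$. Also $f_k(0)=1$, $f_k(q_k)\to0$ and $f_k(p)\le\max\{1,|p|/r\}$.

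Fix a finite $Q\subset Y$ whose convex hull is a neighborhood of $0$. Then $0=(1-t_k)q_k+t_kw_k$ with $w_k\in\operatorname{conv}Q$ and $t_k\to0$. Hence $1\le(1-t_k)f_k(q_k)+t_k\max_Qf_k$. The right side tends to $0$, a contradiction.

*Step 2. Each $x\in Y\cap U$ has a radius $r(x)>0$ such that $S(x;r(x))\subset U$ and $[x,p]\subset Y$ for all $p\in Y\cap S(x;r(x))$.*

Choose $r(x)$ so small that this ball lies in $U$ and the flat $\Lambda=\operatorname{aff}(Y\cap S(x;r))$ is the same for all $r\le r(x)$. For such $r$ we have $x\in\operatorname{ri}\operatorname{conv}(Y\cap S(x;r))$. Otherwise a supporting function that is nonconstant on $\Lambda$ would contradict Step 1. So there is a finite $Q_r\subset Y\cap S(x;r)$ whose convex hull is a neighborhood of $x$ in $\Lambda$.

Let $p\in Y\cap\Lambda$. By (C), the set $Y\cap\operatorname{conv}(Q_r\cup\{p\})$ is connected. It contains $x$ and $p$, and lies within distance $r$ of $[x,p]$. It therefore meets each hyperplane perpendicular to $[x,p]$ at a point of that segment, and does so within distance $r$ of that point. Let $r\to0$ and use that $Y$ is closed.

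*Step 3. If $D\subset Y$ is nonempty and convex, then $Z=Y\cap\operatorname{aff}D$ is convex.*

Let $G$ be the interior of $Z$ relative to $\operatorname{aff}D$, which is nonempty. By (b), $[g,p]\subset Z$ for all $g\in G$ and $p\in Z$. Varying $g$ shows that $[g,p)\subset G$. Thus $G$ is dense in the closed set $Z$, and $Z$ is convex.

We record three consequences for a cell $C$.

(i) If $D\subset Y$ is convex and $C\subset\operatorname{aff}D$, then $C=Y\cap\operatorname{aff}D$. In particular, cells are closed, and no cell lies in the affine hull of another.

(ii) If $x\in Y\cap U$ and $C$ meets $S(x;r(x))$, then $x\in C$. To see this, apply (i) to the convex hull of $x$ and $C\cap S(x;r(x))$, which lies in $Y$ by Step 2.

(iii) Every point of $U\cap\operatorname{rbd}C$ is a limit of points of $Y\setminus C$. Otherwise a function properly supporting $C$ at that point would contradict Step 1.

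*Step 4. In $B=S(x;r(x))$, each cell $C$ containing $x$ coincides with a closed convex cone with vertex $x$.*

Take $x=0$. Put $A=\operatorname{aff}C$ and $K=\{tp\mid t>0,\ p\in\operatorname{ri}C\}$, a convex cone that is open in $A$. Since $C\subset\operatorname{cl}K$ and $C$ is closed, it suffices to prove $K\cap B\subset C$.

If this fails, then $\Gamma=K\cap B\cap\operatorname{rbd}C$ is nonempty and locally compact. By Baire's theorem there are $\delta>0$ and a nonempty relatively open $\Gamma_0\subset\Gamma$, of diameter less than $\delta$, in which the points with $r(p)>2\delta$ are dense. Fix $p_0\in\Gamma_0$. By (iii), there is $q\in(Y\setminus C)\cap B$ with $|q-p_0|<\delta$. Let $\tilde C$ be a cell containing $q$. By (ii), it contains $0$ and a dense subset of $\Gamma_0$, hence all of $\Gamma_0$.

The ray from $0$ through $p_0$ meets $\operatorname{ri}C$, while $0\in C$ and $p_0\in\operatorname{rbd}C$. Hence $(1-\varepsilon)p_0\in\operatorname{ri}C$ and $(1+\varepsilon)p_0\notin C$ for small $\varepsilon>0$. For fixed $\varepsilon$, both relations persist when $p_0$ is replaced by a nearby $v\in A$. So the ray through every $v\in A$ close to $p_0$ meets $\Gamma_0$. It follows that $\Gamma_0\cup\{0\}$ spans $A$. Thus $C\subset\operatorname{aff}\tilde C$, contrary to (i).

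*Step 5. No point of $Y\cap U$ lies in infinitely many cells.*

Otherwise, choose affinely independent points $x_0,\dots,x_k\in Y\cap U$ that lie together in infinitely many cells, with $k$ as large as possible. Let $E$ be their affine hull and $b$ their barycenter. By (i), at most one of these cells lies in $E$.

For each of the others, the cone given by Step 4 at $b$ contains $E$ and a point outside $E$. It therefore contains a ray from $b$ perpendicular to $E$, and the cell contains the point of this ray at distance $r(b)/2$ from $b$. These points have a cluster point $x_{k+1}\in(Y\cap U)\setminus E$. By (ii), infinitely many of our cells contain $x_{k+1}$. This contradicts the choice of $k$. Together with (ii), it proves 1).

*Step 6.* Let $C$ be a cell meeting $B$. By (iii) and 1), each point of $B\cap\operatorname{rbd}C$ lies in another cell $\tilde C$. By (i) and (ii), $\operatorname{aff}(C\cap\tilde C)$ is a proper subflat of $\operatorname{aff}C$ through $x$. So finitely many hyperplanes of $\operatorname{aff}C$ through $x$ cover $B\cap\operatorname{rbd}C$. Within $B$, each open chamber cut out by these hyperplanes lies either in $C$ or outside it. Hence $C$ coincides in $B$ with a union of closed chambers. This proves 2). Q.E.D.

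**Proposition 4:** Let $M$ be as in the Introduction.

1) If $M$ satisfies (C), then $M$ is a flat or is disjoint from $\operatorname{ri}\operatorname{conv}M$.

2) If $m=1$ and $M$ is connected, then (C) holds if and only if $M$ is the boundary of a closed convex set with nonempty interior.

**Proof:** 1) Put $U=\operatorname{ri}\operatorname{conv}M$. By Proposition 3, $M$ is a cone near each point of $M\cap U$, so it coincides near that point with its tangent flat. Let $x\in M\cap U$ have tangent flat $A$. Let $G\subset A$ be the closed set of points of $M$ whose tangent flat is $A$.

If some $p\in G$ were outside $U$, an affine function nonconstant on $M$ would attain its maximum over $M$ at $p$. It would be constant on $A$, and so maximal at $x\in U$, which is impossible. Thus $G\subset U$, and $G$ is open both in $A$ and in $M$. Since $M$ is connected by (c), we get $M=G=A$.

2) Sufficiency was noted in Example 1. For necessity, suppose $M$ is not a hyperplane. Then $K=\operatorname{cl}\operatorname{conv}M$ has nonempty interior, and by 1) its boundary contains $M$. By invariance of domain, $M$ is a component of this boundary. The boundary is connected unless it is a pair of parallel hyperplanes, so it equals $M$. Q.E.D.

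**Example 4:** Let $T(\xi)$ be the vector of all minors, including the entries, of a matrix $\xi$ with at least two rows and two columns. The image $M$ of $T$ is a graph that is not a flat, and its convex hull is the whole space (Ball, 1977). Propositions 1 and 4 give a polynomial $f$ such that $f\circ T$ agrees with a polyconvex function near every matrix but is not polyconvex. This recovers the nonlocality proved by Kristensen (2000). Laplace expansion shows that $M$ is an intersection of quadrics, so it has property (b). Thus (C) cannot be tested on lines alone.

## 4. ANALYTIC CONSTRAINTS

**Definition 3:** A *tree of flats* is a union of finitely many flats $A_1,\dots,A_s$ such that for each $i>1$ there is $j<i$ with

$$\emptyset\ne A_i\cap\operatorname{aff}(A_1\cup\dots\cup A_{i-1})\subset A_j.\tag{4}$$

This is an affine form of the linearly joined sequences of Eisenbud, Green, Hulek and Popescu (2006). They arise there in the classification of projective varieties whose finite linear sections are independent. That work suggested the form of our answer, but we do not use its results.

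Call a set *line-complete* if it contains every line of which it contains a nondegenerate segment. The zero set of a real analytic map on $R^n$ is line-complete.

Call the union of a locally finite family of flats an *arrangement*. Every convex subset of an arrangement lies in a member of the family. Hence an arrangement is line-complete, and its cells are the maximal members. In a connected arrangement, any two cells are joined by a finite chain of intersecting cells. The convex hull of a family of flats joined in this way is a flat, because the convex hull of two intersecting flats is a flat.

**Proposition 5:** Let $Y$ be closed and line-complete, and satisfy (C).

1) If $Y$ meets $U=\operatorname{ri}\operatorname{conv}Y$, then $Y$ is a connected arrangement.

2) Every function that is convex on each line contained in $Y$ is convex on $Y$.

**Proof:** 1) By line-completeness the cells are flats. A flat contained in $\operatorname{conv}Y$ that meets $U$ lies in $U$. Fix $x\in Y\cap U$, and let $Z$ be the union of the cells joined to $x$ by finite chains of intersecting cells. Then $\operatorname{conv}Z$ is a flat contained in $U$, so $\operatorname{cl}Z\subset U$. By part 1) of Proposition 3, $Z$ is open and closed in $Y$. By (c), $Y=Z\subset U$, and Proposition 3 shows that the cells form a locally finite family.

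2) We prove (2) for the vertices of a simplex $\Delta$ by induction on its dimension. Let $\dim\Delta>0$ and $x\in Y\cap\operatorname{ri}\Delta$. By 1), $Y\cap\operatorname{aff}\Delta$ is a connected arrangement with more than one point. It therefore contains a line through $x$. This line leaves $\Delta$ at two points of $Y$ lying in proper faces. Apply convexity on the line, and then the induction hypothesis at those two points. Q.E.D.

**Proposition 6:** A connected arrangement $Y$ that satisfies (C) has finitely many cells. Starting from any prescribed cell, they can be listed so that (4) holds.

**Proof:** We use induction on $\dim\operatorname{aff}Y$. The case of a point is trivial. In all other cases every cell has positive dimension.

Call two cells equivalent if they are joined by a finite chain of cells in which consecutive members share a line. Call the union of an equivalence class a *block*. The blocks are closed and form a locally finite family. The set $J$ of points lying in two or more blocks is countable, since each such point is the whole intersection of two cells. Every line in $Y$ lies in exactly one block, and every connected subset of $Y\setminus J$ lies in a single block.

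*Step 1. The assertion holds for each block $B$.*

Consider the nonempty intersections of two cells, allowing the two cells to be equal. Choose a hyperplane $H$ of $\operatorname{aff}Y$ that misses those that are points, and meets without containing those of positive dimension. Almost every hyperplane has these properties.

Then $B\cap H$ is a connected arrangement. Comparing dimensions shows that $A\cap H\subset\tilde A\cap H$ implies $A=\tilde A$ for cells $A,\tilde A$. So the cells of $B\cap H$ correspond bijectively to those of $B$. Since $H$ misses $J$, the set $B\cap H$ is open and closed in $Y\cap H$, and therefore inherits (C).

By induction, the cells of $B$ can be listed as $A_1,\dots,A_s$, with $A_1$ prescribed, so that their traces on $H$ satisfy (4). Put

$$E_i=\operatorname{aff}(A_1\cup\dots\cup A_i),\qquad\tilde E_i=\operatorname{aff}\big((A_1\cup\dots\cup A_i)\cap H\big).$$

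For the index $j$ in (4), the flat $A_i\cap A_j$ meets $H$, and so it also has a point outside $H$. That point and $A_i\cap H$ span $A_i$. By induction on $i$, the flat $E_i$ is spanned by $\tilde E_i$ and one point of $A_1\setminus H$. Hence $E_i\cap H=\tilde E_i$.

The flats $A_i\cap A_j\subset A_i\cap E_{i-1}$ thus have the same nonempty trace on $H$, and neither lies in $H$. They are therefore equal, which is (4).

*Step 2. The incidence graph of the blocks and the points of $J$ has no cycle.*

First, two distinct points of a tree of flats are joined within it by a polygonal path with affinely independent vertices. This follows by induction on $s$. The only new case is that one endpoint lies in $A_s\setminus E_{s-1}$ and the other lies outside $A_s$. Join the first to a point of $A_s\cap E_{s-1}$, and continue within the earlier flats.

Given a cycle, choose such a path in each of its blocks, between the two adjacent points of $J$. Concatenating them gives a closed path. In its sequence of vertices, take a shortest affinely dependent run $q_0,\dots,q_{k+1}$. Then $k\ge1$, and both $q_0,\dots,q_k$ and $q_1,\dots,q_{k+1}$ are independent. The lines $L_i$ through $q_{i-1}$ and $q_i$, for $1\le i\le k+1$, lie in $Y$ and in $E=\operatorname{aff}\{q_0,\dots,q_k\}$. They do not all belong to one block, since each of the chosen paths is independent.

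Take $x\in L_{k+1}$ near $q_k$ but different from it. Its barycentric coordinates $\xi_0,\dots,\xi_k$ in $E$ satisfy $\xi_0\ne0$ and $\xi_k\ne0$. For positive $t_1,\dots,t_k$ with sum $1$, and $1\le i\le k$, put

$$\alpha_i=\sum_{0\le j<i}\xi_j-\sum_{1\le j<i}t_j,\qquad\beta_i=t_i-\alpha_i,\qquad p_i=\frac{\alpha_iq_{i-1}+\beta_iq_i}{t_i}\in L_i.$$

We have $\alpha_1=\xi_0$, $\beta_i+\alpha_{i+1}=\xi_i$ for $i<k$, and $\beta_k=\xi_k$. Hence $x=\sum t_ip_i$. Choose the $t_i$ so that no $\alpha_i$ or $\beta_i$ vanishes.

An affine function $\eta$ on $E$ vanishes at all the $p_i$ exactly when

$$\alpha_i\eta(q_{i-1})+\beta_i\eta(q_i)=0,\qquad i=1,\dots,k.$$

The solutions form a one-dimensional space, and a nonzero solution vanishes at none of $q_0,\dots,q_k$. Thus the $p_i$ are independent and span a hyperplane $H$ of $E$ that crosses each of $L_1,\dots,L_{k+1}$ at a single point. The crossing with $L_{k+1}$ lies in the relative interior of the simplex spanned by the other crossings.

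These properties persist under a small translation of $H$, so we may arrange that $H$ misses $J$. By (C), the simplex then meets $Y$ in a connected subset of $Y\setminus J$. This subset contains a point of every $L_i$. Hence all the $L_i$ belong to one block, a contradiction.

*Step 3. The linear subspaces $D_B$ parallel to the flats $\operatorname{aff}B$ are independent.*

Choose a linear function $\ell_B$ on each $D_B$. By Step 2 there is a function $f$ on $Y$ that is affine on each block $B$, with linear part $\ell_B$. By part 2) of Proposition 5, both $f$ and $-f$ are convex on $Y$.

On $\operatorname{conv}Y=\operatorname{aff}Y$, let $f_-$ and $f_+$ be the infimum and the supremum of the right side of (2) over all representations of a point. Then $f_-$ is convex, $f_+$ is concave, and both equal $f$ on $Y$. In particular both are finite on the flat $\operatorname{aff}Y$. The difference $f_+-f_-$ is nonnegative and concave on this flat, so it is constant, and hence zero. Thus $f$ has an affine extension.

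Consequently any finite relation $\sum v_B=0$ with $v_B\in D_B$ implies $\sum\ell_B(v_B)=0$. Since the $\ell_B$ were arbitrary, every $v_B$ is zero.

*Step 4.* By Step 3 there are finitely many blocks. Begin with the block of the prescribed cell, and list the others so that each meets the union of its predecessors at some point $q$. List the cells of each block by Step 1, starting from the prescribed cell or from a cell containing $q$.

Let $A$ be a cell of a later block $B$. Let $W$ be the affine hull of the earlier blocks, and $E$ the affine hull of $q$ and the earlier cells of $B$. Step 3 gives $A\cap\operatorname{aff}(W\cup E)=A\cap E$. So (4) holds for the combined list. Q.E.D.

We can now state the classification. No assumption on the gradients of $h$ is needed.

**Proposition 7:** Let $h:R^n\to R^m$ be real analytic, and let $X=\{x\mid h(x)=0\}$ be nonempty. The following are equivalent.

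1) Every continuous function on $X$ that is convex near each point is convex on $X$.

2) For every $x\in X$, the set $X\cap F(x)$ is a tree of flats.

3) Every function that is convex on each line contained in $X$ is convex on $X$.

If $X$ contains no line, in particular if it is compact, these hold exactly when every point of $X$ is an extreme point of $\operatorname{conv}X$. If the gradients of $h$ are linearly independent on $X$, they hold exactly when identity (1) is true for every coercive $f$ that is $h$-locally convex at all points of $X$.

**Proof:** If 1) holds, then $X$ satisfies (C) by Proposition 1. Propositions 5 and 6, applied to $X\cap F(x)$, give 2). Also 3) implies 1), because convexity on a line is a local property.

Assume 2), and let $f$ be convex on the lines in $X$. In a combination $x=\sum t_ip_i$ with positive weights, all the $p_i$ lie in $F(x)$. So it suffices to prove (2) on a tree of flats, and we use induction on $s$. The case $s=1$ is clear. Put $Z=A_1\cup\dots\cup A_{s-1}$, so that $A_s\cap\operatorname{aff}Z\subset Z$.

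Group the terms to write $x=ta+(1-t)b$, with $a\in A_s$ and $b\in\operatorname{conv}Z$. If $t$ is $0$ or $1$, the whole combination lies in $Z$ or in $A_s$. Otherwise there are two cases.

If $x\in Z$, then $a\in A_s\cap\operatorname{aff}Z\subset Z$. Apply convexity on $Z$ to $x$, and then convexity on $A_s$ to $a$.

If $x\in A_s$, then $b\in A_s\cap\operatorname{aff}Z\subset Z$. Apply convexity on $A_s$ to $x$, and then convexity on $Z$ to $b$.

This proves 3). A tree of flats that contains no line is a single point, which gives the assertion on extreme points. The last assertion follows from Propositions 1 and 2. Q.E.D.

Trees with more than one flat do occur on smooth algebraic manifolds. Taking $g(u)=u_1^2u_2^2$ in Example 3 gives a surface in $R^6$ that satisfies (C), and $M\cap F(0)$ is a pair of crossing lines.

Analyticity cannot be replaced by infinite differentiability. Example 3, applied to the set of Example 2, gives a $C^\infty$ surface that satisfies (C), contains no line, and has points that are not extreme.

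Finally, if an analytic set is symmetric about one of its points, that point lies in the relative interior of the convex hull. Convexity is then a local property on the set only if the whole set is a tree of flats. It is therefore not a local property on the $p\times q$ matrices of rank at most $r$, for any $0<r<\min\{p,q\}$.
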